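# The Learnable Share of Commitment with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayesian Stackelberg game, the leader can profit from asking the follower for his type and signaling her realized action accordingly. The best such commitment depends on the prior over types, which she may have to learn. This work asks: *What share of the optimal value can be learned at a rate that does not depend on the number of types?* Suppose that every follower action is a best response, with a fixed margin, to some belief, and call an action anchored if one belief serves for all types. If all but $n$ actions are anchored, the leader can learn the share $1/((n-1)^2+1)$, and this is optimal provided one action is anchored. If her payoff depends only on the follower's action, the optimal share is $1/n$, with or without anchors. Without a margin, no positive share is learnable. Finally, learning the full value with $K$ types over $T$ rounds costs $\Theta(\min\{T,\sqrt{KT}\})$ already in $3\times2$ games.

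## 1 Introduction

A leader who commits to a mixed strategy knows something the follower does not, namely her realized action. Xu et al. (2016) and Li and Zhu (2022) study how she can use this knowledge against a follower whose payoff is private. She offers one signaling device for each reported type, and the follower selects the one he prefers. We adopt Li and Zhu's name for this model, the signaling Bayesian Stackelberg game (`sigBSG`).

When the prior over the $K$ types is unknown, the leader must learn from repeated play. Without signaling, her regret depends at most logarithmically on $K$ (Personnat et al., 2025). With signaling, the general bound of Bernasconi et al. (2023) is $\sqrt{KT}$, which says nothing when most followers have types she has never met. What can a signaling leader secure in that regime?

Our contributions are as follows.

1. We show that every commitment can be replaced by one from a fixed finite family that keeps a constant share of its payoff against every type, up to a small additive error. This gives a learning guarantee free of $K$, valid for arbitrary type sequences and tie-breaking. The reciprocal of the share is one plus the dimension of a Birkhoff polytope.
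2. We prove matching impossibility results (Theorem 1). One case is settled only asymptotically: with $N\ge3$ follower actions, no anchor and a general leader payoff, we determine the share up to a factor $1+O(1/N)$.
3. We show that $\sqrt{KT}$ is the true cost of learning the full value, even in games of constant size. In particular, the bound $O(\sqrt{TM\log(K^2N^2+KM)})$ stated for $M\times N$ games in Theorem 4 of Li and Zhu (2022) cannot hold with a constant independent of $K$.

## 2 A Running Example

Consider a market game in the style of Li and Zhu (2022). A leading firm stays idle ($i_0$) or invests in one of two products ($i_1,i_2$). A start-up leaves or enters. The leader gets 1 if he leaves and 0 otherwise. Start-ups come in pairs of *twins* indexed by a small number $y$. The table lists their gain from leaving rather than entering, where $\delta>0$ is far smaller than the spacing between the values of $y$.

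| | $i_0$ | $i_1$ | $i_2$ |
|---|---|---|---|
| $\theta_y^+$ | $y-\delta$ | $1-\delta$ | $-1-\delta$ |
| $\theta_y^-$ | $-y-\delta$ | $-1-\delta$ | $1-\delta$ |

Suppose that only one twin of each pair occurs and the leader knows which. She can then drive out almost everyone. Most of the time she plays $(0,\frac12,\frac12)$, which leaves all types nearly indifferent, and recommends leaving. Occasionally she instead gives useful advice tailored to the report. The follower cannot tell the two cases apart, so he reports truthfully and obeys.

However, no commitment works on both twins. Each can select the other's device and do the opposite of what the other does. Adding the two resulting incentive constraints shows that their exit probabilities sum to at most 1. Against a pair she has not yet seen, the leader therefore expects at most $1/2$.

The obstacle is that the follower can *relabel* recommendations. Under a margin condition, this turns out to be the only obstacle.

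### 2.1 Related Works

**Learning Commitments.** Menus of signaling devices were studied by Xu et al. (2016) and Castiglioni et al. (2022). Bernasconi et al. (2023) learn them with regret $\sqrt{KT}$. Personnat et al. (2025) and Bollini et al. (2026) consider learning without signaling. We are not aware of an earlier study of the share of the signaling value that is learnable uniformly in $K$.

**Robust Screening.** With money, a small discount makes a menu robust to errors in the types at almost no cost (Balcan et al., 2005; Madarász and Prat, 2017). Our construction adapts this idea, using information in place of money. Creating strict incentives through a rare auxiliary lottery goes back to Abreu and Matsushima (1992). Our margin is the inducibility gap, used for a single follower type by Gan et al. (2023) and Lin and Chen (2024).

**Impossibility of Learning.** Dughmi et al. (2014) and Babaioff et al. (2024) prove lower bounds for auctions and two-sided markets by fitting a mechanism to a large random support. We use their sampling argument in Lemma 2. What is new here is the construction of the types and the resulting sharp constants.

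## 3 Learning in Signaling Bayesian Stackelberg Games

We write $[n]=\{1,\dots,n\}$, $\Delta_M$ for the probability simplex, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $J$ for the all-ones matrix. For a map $\rho:[N]\to[N]$, the matrix $P_\rho$ has ones at the entries $(j,\rho(j))$ and zeros elsewhere.

### 3.1 The Model

The leader has $M$ actions and the follower has $N\ge2$. A game consists of the leader's payoff $L\in[0,1]^{M\times N}$ and a finite family $\Theta$ of $K$ types. We identify each type with its payoff $F\in[0,1]^{M\times N}$.

Let $\mathcal X$ be the set of nonnegative $M\times N$ matrices whose entries sum to 1. A *commitment* $\sigma$ is a finite nonempty set of devices $C\in\mathcal X$ with common row sums. The row sums are the leader's mixed strategy, and $C_{ij}$ is the probability that she plays $i$ and recommends $j$.

The follower selects a device and plays $\rho(j)$ when told $j$. He thus maximizes $\langle F,\cdot\rangle$ over the set of *outcomes*
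$$\mathcal A(\sigma)=\{CP_\rho: C\in\sigma,\ \rho:[N]\to[N]\}.$$
Let $V^+(\sigma,F)$ and $V^-(\sigma,F)$ be the largest and smallest values of $\langle L,\cdot\rangle$ over his optimal outcomes. For a prior $\mu$, put $\mathrm{OPT}(\mu)=\sup_\sigma\mathbb E_{F\sim\mu}V^+(\sigma,F)$.

Keeping only one optimal device per type, chosen in the leader's favor, lowers neither $V^+$ nor $V^-$. Hence this formulation agrees with the one in which devices are indexed by reports.

### 3.2 The Learnable Share

The leader knows the game but not $\mu$. In each of $T$ rounds she announces a commitment, a fresh follower drawn from $\mu$ responds, and she observes his type.

**Definition 1.** A share $\alpha\ge0$ is *learnable* in a class of games if there is a function $R(T)=o(T)$ with the following property. For every game in the class and every $T$, some algorithm earns at least $\alpha T\,\mathrm{OPT}(\mu)-R(T)$ in expectation for all $\mu$.

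Tie-breaking will not matter. Our algorithm is evaluated by $V^-$ against a benchmark evaluated by $V^+$, and our impossibility results hold with the two exchanged.

For $\gamma\in(0,1]$, a belief $b\in\Delta_M$ is a *$\gamma$-witness* of action $j$ for type $F$ if
$$\sum_i b_i(F_{ij}-F_{ij'})\ge\gamma\qquad\text{for all }j'\ne j.$$
For $1\le n\le N$, let $\mathcal G(M,N,n,\gamma)$ be the class of games in which

- every type has a $\gamma$-witness of every action, and
- every action $j>n$ is *anchored*, meaning that it has a $\gamma$-witness common to all types.

For instance, if all start-ups clearly prefer to enter when the leader is idle, then entering is anchored. Let $\alpha(N,n)$ be the supremum of the shares that are learnable in $\mathcal G(M,N,n,\gamma)$ for every $M$ and $\gamma$.

**Theorem 1.**

(a) *If $n<N$, or if $n=N=2$, then*
$$\alpha(N,n)=\frac1{(n-1)^2+1}.$$
*In the remaining case $n=N\ge3$,*
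$$\frac1{(N-1)^2+1}\le\alpha(N,N)\le\min\Big\{\frac1N,\ \frac1{(N-2)^2+1}\Big\}.$$

(b) *If the classes are restricted to games in which $L_{ij}$ depends only on $j$, the supremum is $1/n$ for all $1\le n\le N$.*

(c) *In the class of all $4\times2$ games, no positive share is learnable.*

The positive statements are proved in Sections 4 and 5.1, and the negative ones in Section 5.2.

**Remark.** These shares cannot be obtained by giving up signaling. Let $M$ be even, and let the leader get 1 if the follower leaves and 0 if he enters. A type is a uniformly random pair $(i,A)$ with $i\in A\subset[M]$ and $|A|=M/2$. Up to scaling, his gain from leaving is $M$ at $i$, $-1$ on $A\setminus\{i\}$, and $-2M$ outside $A$.

Playing uniformly and revealing whether the action lies in the reported set earns $1/2$. Without signaling, sort the leader's actions by decreasing probability. If $i$ comes $k$-th, the follower leaves only if the $k-1$ earlier actions lie in $A$. This has probability at most $2^{1-k}$, so the leader earns at most $2/M$.

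## 4 Reduction to a Finite Family of Commitments

Fix a game in $\mathcal G(M,N,n,\gamma)$. Let $G$ be the group of permutation matrices fixing every $j>n$, and define
$$D=D(L)=1+\dim\operatorname{aff}\{LP:P\in G\}.$$
The permutation matrices of order $n$ span an affine space of dimension $(n-1)^2$, so $D\le(n-1)^2+1$. If the rows of $L$ are equal, then $LP$ is determined by $n$ numbers with a fixed sum, so $D\le n$.

We will charge the follower a small price for each outcome, so that he resolves near-ties in a way the leader can accept. Since he can relabel recommendations, the price must be invariant under $G$. The next lemma supplies such a price.

**Lemma 1.** *Let $0<\varepsilon\le1/3$ and $s=\varepsilon/D$. There is a function $\psi:\mathcal X\to[0,1]$ with $\psi(CP)=\psi(C)$ for all $P\in G$ such that, for all $C,C^*\in\mathcal X$,*
$$\psi(C)-\psi\Big(\frac{C+sC^*}{1+s}\Big)\le\frac{\varepsilon^3}D\quad\Longrightarrow\quad\langle L,C\rangle\ge\frac{\langle L,C^*\rangle}D-4\varepsilon.$$

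*Proof sketch.* We rescale the logarithm of $\int e^{-\langle C,Y\rangle}dY$, taken over the cone generated by the relabelings of $L+\varepsilon J$. Adding $sC^*$ to $C$ lowers this logarithm by at least about $s\langle L,C^*\rangle/\langle L,C\rangle$. Dividing by $1+s$ raises it by at most $Ds$. The full proof is in Appendix A.

The price is paid in information: a follower who selects an expensive outcome receives noisier advice in a rare auxiliary experiment. Let $\Sigma_m$ be the finite family of commitments whose entries are all multiples of $1/m$, and put
$$c=\frac\gamma2\Big(\frac\gamma4\Big)^{M-1}.$$

**Theorem 2.** *For every commitment $\sigma$ and every integer $m\ge1$, there is $\sigma'\in\Sigma_m$ such that*
$$V^-(\sigma',F)\ge\frac{V^+(\sigma,F)}D-6\varepsilon\quad\text{for all }F\in\Theta,\qquad\text{where }\varepsilon=\Big(\frac{8MND}{c^2m}\Big)^{1/4}.$$

*Proof.* We may assume $\varepsilon\le1/3$, since otherwise the claim is trivial. Put $\delta=4MN/m=\varepsilon^4c^2/(2D)$.

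*Step 1: the auxiliary experiment.* Draw $b$ uniformly from $\Delta_M$, play $i\sim b$, and recommend $g(b)$ for a measurable rule $g$. This gives the matrix with entries $\mathbb E[b_i\mathbb 1\{g(b)=j\}]$, whose row sums are $1/M$.

If $b^j$ is a $\gamma$-witness of $j$ for $F$, then $j$ beats every other action by at least $\gamma/2$ on
$$B_j=(1-\gamma/4)b^j+(\gamma/4)\Delta_M.$$
This set has probability $(\gamma/4)^{M-1}$. Hence a rule that never plays $j$ on $B_j$ loses at least $c$ relative to the best rule for $F$.

For anchored $j$, define $B_j$ using the common witness. Let $\mathcal E$ consist of the matrices of rules that equal $j$ on $B_j$ for every $j>n$. The set $\mathcal E$ is invariant under $G$, and it contains the matrix $E_F$ of a best rule for each $F\in\Theta$. Write $a_F=\langle F,E_F\rangle$ and $U=J/(MN)$. Then
$$\langle F,EP_\rho\rangle\le a_F-c\quad(E\in\mathcal E,\ P_\rho\notin G),\qquad\langle F,UP_\rho\rangle\le a_F-c\quad(\text{all }\rho).\tag{1}$$
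The first inequality holds because such a $\rho$ either misses an action or moves an anchored one. The second holds because $UP_\rho$ is a mixture of constant rules.

*Step 2: the commitment.* Let $\mathcal C$ be the convex hull of $\mathcal A(\sigma)$. For $C\in\mathcal C$ and $E\in\mathcal E$, define
$$Q(C,E)=(1-\varepsilon)C+\varepsilon\Big[\big(1-\tfrac c2\psi(C)\big)E+\tfrac c2\psi(C)\,U\Big].$$
These matrices have the same positive row sums, and $Q(C,E)P=Q(CP,EP)$ for $P\in G$.

Round the common row sums to adjacent multiples of $1/m$ that sum to 1. Rescale the rows of each $Q(C,E)$ accordingly, and round its entries to adjacent multiples of $1/m$ while preserving the new row sums. Each matrix moves by at most $M(N+1)/m\le\delta/2$ in $\ell_1$ norm. The rounded matrices form $\sigma'\in\Sigma_m$.

*Step 3: the follower's response.* Fix $F$. Let $C^*$ be an optimal outcome under $\sigma$ with $\langle L,C^*\rangle=V^+(\sigma,F)$. It maximizes $\langle F,\cdot\rangle$ over $\mathcal C$. By (1), the number $h=a_F-\langle F,U\rangle$ lies in $[c,1]$. For all $C\in\mathcal C$ and $E\in\mathcal E$,
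$$\langle F,Q(C,E)\rangle\le\langle F,Q(C,E_F)\rangle=(1-\varepsilon)\langle F,C\rangle+\varepsilon a_F-\tfrac12\varepsilon ch\,\psi(C)=:W(C).$$

Take any optimal outcome under $\sigma'$, and let $Y=Q(C,E)P_\rho$ be an unrounded counterpart of it. Multiplication by $P_\rho$ does not increase $\ell_1$ distances, so
$$\langle F,Y\rangle\ge W(C')-\delta\qquad\text{for all }C'\in\mathcal C.\tag{2}$$
If $P_\rho\notin G$, then (1) gives
$$\langle F,Y\rangle\le(1-\varepsilon)\langle F,C^*\rangle+\varepsilon(a_F-c)\le W(C^*)-\varepsilon c/2.$$
This contradicts (2), because $\delta<\varepsilon c/2$. Hence $P_\rho\in G$, and after renaming $C$ and $E$ we have $Y=Q(C,E)$.

Now apply (2) to $C'=(C+sC^*)/(1+s)$. Since $\langle F,Y\rangle\le W(C)$ and $\langle F,C'\rangle\ge\langle F,C\rangle$,
$$\psi(C)-\psi(C')\le\frac{2\delta}{\varepsilon c^2}=\frac{\varepsilon^3}D.$$
Lemma 1 yields $\langle L,C\rangle\ge V^+(\sigma,F)/D-4\varepsilon$. Passing from $C$ to $Y$ costs the leader at most $\varepsilon$, and rounding costs at most $\delta/2\le\varepsilon$. ∎

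## 5 Online Learning with Many Types

### 5.1 Attaining the Share

Since $\Sigma_m$ does not depend on the types, the leader can treat its members as experts.

**Theorem 3.** *There is an algorithm such that, for every game in $\mathcal G(M,N,n,\gamma)$ and every sequence $F_1,\dots,F_T\in\Theta$,*
$$\mathbb E\sum_tV^-(\sigma_t,F_t)\ge\frac1{D(L)}\sup_\sigma\sum_tV^+(\sigma,F_t)-O\big(T^{1-1/(4MN)}\big).$$
*The hidden constant depends only on $M,N,\gamma$. The algorithm needs neither $\gamma$ nor the anchors.*

*Proof.* Run exponential weights on $\Sigma_m$ with rewards $V^-(\cdot,F_t)$ and $m=\lceil T^{1/(MN)}\rceil$. Its regret against $\Sigma_m$ is at most $\sqrt{(T/2)\ln|\Sigma_m|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Since $\log_2|\Sigma_m|\le(m+1)^{MN-1}$, this is $O(T^{1-1/(2MN)})$. Theorem 2 adds an error of $O(Tm^{-1/4})$. ∎

Together with the bounds on $D(L)$, this proves the positive statements of Theorem 1.

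### 5.2 Optimality of the Share

We now generalize the twins. Fix a distribution $p$ on $[D]$, where $D$ is now any positive integer, and nonnegative numbers $v_1,\dots,v_D,w$. A *$(p,v,w)$-array of length $\ell$* is a game with types $F_{k,d}$, for $k\in[\ell]$ and $d\in[D]$, that satisfies two conditions.

- **(A1)** $\sum_dp_dV^+(\sigma,F_{k,d})\le w$ for all $\sigma$ and $k$.
- **(A2)** For each $z\in[D]^\ell$, some $\sigma_z$ has $V^-(\sigma_z,F_{k,z_k})\ge v_{z_k}$ for all $k$.

**Lemma 2.** *If a class contains $(p,v,w)$-arrays of every length, then every learnable share satisfies $\alpha\sum_dp_dv_d\le w$.*

*Proof.* Draw the $z_k$ independently from $p$, and let $\mu$ be uniform on the types $F_{k,z_k}$. By (A2), $\mathbb E\,\mathrm{OPT}(\mu)\ge\sum_dp_dv_d$.

In each round, the current index $k$ has appeared before with probability at most $T/\ell$. If it has not, then $z_k$ has law $p$ given the history. By (A1), the expected payoff in the round is at most $w+T/\ell$. Thus $\alpha\sum_dp_dv_d-R(T)/T\le w+T/\ell$. Let $\ell\to\infty$ and then $T\to\infty$. ∎

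Arrays can be grown from a single type. Call $C\in\mathcal X$ *obedient* for $F$ if $\langle F,CP_\rho\rangle\le\langle F,C\rangle$ for all $\rho$.

**Lemma 3.** *Let $F\in[0,1]^{M\times N}$ have a zero last row and a $2\gamma$-witness of every action. Let $C^1,\dots,C^D\in\mathcal X$ have common row sums and zero last rows, and suppose that*
$$\langle F,C^d\rangle\ge\langle F,C^eP_\rho\rangle\qquad\text{for all }d,e,\rho.\tag{3}$$
*Given $L$, $p$ and $P_1,\dots,P_D\in G$, put*
$$L^d=LP_d^{\mathsf T},\quad\bar L=\sum_dp_dL^d,\quad v_d=\langle L^d,C^d\rangle,\quad w=\max\{\langle\bar L,C\rangle:C\text{ obedient for }F\}.$$
*Then, for every $\eta\in(0,1)$, the class $\mathcal G(M,N,n,\gamma)$ contains $(p,(1-\eta)v,w+\eta)$-arrays of every length with leader payoff $L$.*

*Proof sketch.* We mark the index $k$ by a small entry in the last row of $F$, relabel the columns by $P_d$, and subtract a much smaller multiple of $L$. The marks let a leader who knows $z$ separate the types, which gives (A2). The subtracted term makes types with the same mark resolve ties against her, which gives (A1). The full proof is in Appendix A.

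*Proof of Theorem 1.* It remains to prove the upper bounds on the share. They are trivial for $n=1$, so assume $n\ge2$ in (a) and (b).

**Part (b).** Let $F$ be the $N\times N$ identity matrix with a zero row appended, and let $L_{ij}=\mathbb 1\{j=1\}$. For $d\in[n]$, let $p_d=1/n$, let $P_d$ exchange $1$ and $d$, and let $C^d$ be uniform on the entries $(1,d),\dots,(n,d)$.

Then (3) holds and $L^d_{ij}=\mathbb 1\{j=d\}$. Hence $v_d=1$ and $w=1/n$. Lemmas 2 and 3, with $\gamma=1/2$ and $\eta\to0$, give $\alpha\le1/n$.

**Part (a).** Let $n<N$ and $D=(n-1)^2+1$. We list permutations $\tau_1,\dots,\tau_D$ of $[n]$, each with a pair $(a_d,j_d)$, in the following order:

1. the identity, with the pair $(n,n)$;
2. the transpositions $(a\ n)$ for $a<n$, with the pairs $(a,n)$;
3. the cycles $a\to j\to n\to a$ for distinct $a,j<n$, with the pairs $(a,j)$.

Extend them by fixing all $j>n$, and set $P_d=P_{\tau_d}$, so that $L^d_{ia}=L_{i,\tau_d(a)}$. By construction,
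$$\tau_d(a_d)=j_d,\qquad\tau_e(a_d)\ne j_d\quad\text{for }e<d.\tag{4}$$
Fix $H\ge2$. Let $p_d$ be proportional to $H^{-d}$, and write $\pi=p_D<1$.

The leader has a *bait* row $0$, *prize* rows $1,\dots,D$, one anchor row for each $j>n$, and a last row. Her only nonzero payoffs are $L_{d,j_d}=\pi/p_d$ for $d\in[D]$. The follower's payoffs are as follows.

| Row | Follower's payoff |
|---|---|
| bait | $1$ for actions $a\le n$, otherwise $0$ |
| prize $d$ | $0$ for action $N$, $-H$ for action $a_d$, otherwise $-H/\pi$ |
| anchor $j$ | $1$ for action $j$, otherwise $0$ |
| last | $0$ |

Adding constants to rows and rescaling puts this matrix in $[0,1]^{M\times N}$ with a zero last row. This changes none of the follower's choices, so we compute with the table and call it $F$.

Every $a\le n$ equals some $a_d$. It is the unique best response to the belief with weights proportional to $2H$ on the bait and $1$ on prize $d$. Every $j>n$ is the unique best response to its anchor row. Thus the witnesses exist for some $\gamma>0$ depending only on $H$ and $N$.

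Let the leader play the bait with probability $H/(H+D)$ and each prize with probability $1/(H+D)$. The device $C^d$ recommends $a_d$ on the bait and on prize $d$, and recommends $N$ on the other prizes. After either recommendation, obeying pays the follower 0 and no action pays more. Hence (3) holds, and
$$\sum_dp_dv_d=\frac{D\pi}{H+D}.$$

To bound $w$, note that $\bar L$ vanishes outside the prize rows and in the columns $a>n$. By (4),
$$\bar L_{d,a_d}\le\frac\pi{p_d}\sum_{e\ge d}p_e\le\frac{\pi H}{H-1}.$$
All other entries are at most 1. Therefore $\bar L_{da}\le\frac\pi{H-1}|F_{da}|$ for all $d\in[D]$ and $a\le n$.

If $C$ is obedient, the follower does not gain by playing $N$ after every recommendation $a\le n$. This implies
$$\sum_{d\in[D]}\sum_{a\le n}C_{da}|F_{da}|\le\sum_{a\le n}C_{0a}\le1.$$
Thus $w\le\pi/(H-1)$. Lemmas 2 and 3 give
$$\alpha(N,n)\le\frac{H+D}{D(H-1)},$$
which tends to $1/D$ as $H\to\infty$.

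For $n=N$, the upper bounds follow from part (b) and the inclusion $\mathcal G(M,N,N-1,\gamma)\subset\mathcal G(M,N,N,\gamma)$.

**Part (c).** Fix $D$ and let $p$ be uniform on $[D]$. Let $L_{21}=1$ be the only nonzero entry of $L$. Up to positive scaling, the gain of type $(k,d)$ from action 1 over action 2 is
$$f_{k,d}=\big(1,\,-d,\,-4^k,\,-4^{\ell+1-k}\big).$$
Identify an outcome with its first column $q$. The follower maximizes $f_{k,d}\cdot q$, and the leader gets $q_2$.

Fix $\sigma$ and $k$. Let $q^d$ be the choice of type $(k,d)$, and put $u_d=f_{k,d}\cdot q^d\ge0$. Type $(k,d-1)$ could choose $q^d$, so $q_2^d\le u_{d-1}-u_d$ for $d\ge2$. Also $q_2^1\le1-u_1$. Summing gives (A1) with $w=1/D$.

Given $z$, let the leader play the uniform strategy $x$ and offer the devices
$$q^{(k)}=\tfrac1{16}\big(4,\ 1/z_k,\ 4^{-k},\ 4^{-(\ell+1-k)}\big),\qquad k\in[\ell].$$
Type $(k,z_k)$ gets $1/16$ from $q^{(k)}$. He gets a negative value from $q^{(k')}$ with $k'\ne k$, because one of the last two coordinates costs him at least $4/16$. The remaining outcomes are $0$, $x$ and the vectors $x-q^{(k')}$, and none has positive value. Thus (A2) holds with $v_d=1/(16d)$.

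Lemma 2 gives $\alpha\le16/\sum_{d\le D}d^{-1}$, which tends to 0 as $D\to\infty$. ∎

### 5.3 The Cost of Learning the Full Value

After $t$ rounds, the empirical distribution of types has expected $\ell_1$ error at most $\sqrt{K/t}$. Optimizing against it therefore loses $O(\sqrt{KT})$ in total. The running example shows that this cannot be improved.

**Theorem 4.** *For every even $K\ge2$ and every $T$, there is a game in $\mathcal G(3,2,2,\frac12)$ with $K$ types such that every algorithm, for some prior $\mu$, satisfies*
$$T\,\mathrm{OPT}(\mu)-\mathbb E\sum_tV^+(\sigma_t,F_t)\ge\frac1{32}\min\{T,\sqrt{KT}\}.$$

*Proof.* Put $\ell=K/2$, $\beta=\min\{\frac12,\frac14\sqrt{K/T}\}$ and $\eta=\beta/16$. Take the array from part (b) with $n=N=2$. Draw $z$ uniformly from $\{1,2\}^\ell$. Give type $(k,d)$ probability $(1+\beta)/K$ if $d=z_k$, and $(1-\beta)/K$ otherwise. By (A2), $\mathrm{OPT}\ge(1+\beta)/2-\eta$.

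Write $V_{k,d}=V^+(\sigma_t,F_{k,d})$. The payoff of $\sigma_t$ is the average over $k$ of
$$\tfrac12(V_{k,1}+V_{k,2})+\tfrac\beta2(V_{k,z_k}-V_{k,3-z_k}).$$
By (A1), the first term is at most $\frac12+\eta$.

If only $z_k$ is flipped, the Kullback–Leibler divergence between the two laws of the history is at most
$$\frac{T\beta}\ell\ln\frac{1+\beta}{1-\beta}\le\frac{4T\beta^2}\ell\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The second term therefore has expectation at most $\beta/4$. Averaged over $z$, the loss per round is at least $\beta/4-2\eta=\beta/8$, which gives the claim. ∎

All the commitments $\sigma_z$ constructed in Lemma 3 use the same mixed strategy. The bound therefore also holds when that strategy is an exogenous prior over states. Hence the $\sqrt{KT}$ bound of Bernasconi et al. (2023) for persuasion with type reporting is tight for $K\le T$, already with three states and two actions.

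## 6 Conclusion

An optimal signaling commitment can rely on distinctions between types that no fixed amount of data reveals. Under a margin condition, the resulting loss comes entirely from the follower's ability to relabel recommendations. It is measured by the dimension of the set of relabeled leader payoffs, and it vanishes when all but one action are anchored.

Three questions remain open: the exact value of $\alpha(N,N)$ for $N\ge3$, the best exponent of $T$ in Theorem 3, and whether a computationally efficient algorithm attains the same share.

## Appendix A: Full Proofs

*Proof of Lemma 1.* Let $\tilde L=L+\varepsilon J$, and let $\mathcal K$ be the convex cone generated by $\{\tilde LP:P\in G\}$. Since $JP=J$, its linear span has dimension $r\le D$. For a nonzero matrix $C\ge0$, define
$$Z(C)=\int_{\mathcal K}e^{-\langle C,Y\rangle}\,dY,$$
using Lebesgue measure on the span. This is the classical characteristic function associated with a convex cone (Vinberg, 1963), whose logarithm serves as a barrier in convex optimization (Güler, 1996). It is finite and positive because the generators have positive entries. We use three properties.

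(i) *$Z(CP)=Z(C)$ for $P\in G$, and $Z(tC)=t^{-r}Z(C)$ for $t>0$.* Both follow by a change of variables, since $Y\mapsto YP^{\mathsf T}$ is an isometry preserving $\mathcal K$.

(ii) *$\ln Z$ varies by at most $D/\varepsilon$ on $\mathcal X$.* For $C,C'\in\mathcal X$, the inner products with each generator lie in $[\varepsilon,1+\varepsilon]$. Hence $\langle C,Y\rangle\le(1+1/\varepsilon)\langle C',Y\rangle$ on $\mathcal K$. By (i), $Z(C)\ge(1+1/\varepsilon)^{-r}Z(C')$.

(iii) *$\langle\tilde L,C\rangle Z(C)$ is nonincreasing in every entry of $C$.* The cone is closed, contains $\tilde L$, and contains no line. So each line parallel to $\tilde L$ that meets $\mathcal K$ does so in a ray $\{Y(y)+t\tilde L:t\ge0\}$. Here $y$ ranges over the orthogonal projection of $\mathcal K$ along $\tilde L$, and $Y(y)\in\mathcal K$ is entrywise nonnegative. Integrating over $t$ first gives
$$\langle\tilde L,C\rangle Z(C)=\|\tilde L\|_2\int e^{-\langle C,Y(y)\rangle}\,dy,$$
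which proves the property.

Define $\psi=\frac\varepsilon D\big(\ln Z-\inf_{\mathcal X}\ln Z\big)$. By (i) and (ii), it is invariant under $G$ and takes values in $[0,1]$.

Let $C'=(C+sC^*)/(1+s)$ and $\lambda=\langle\tilde L,C^*\rangle/\langle\tilde L,C\rangle$. By (i) and (iii),
$$Z(C')=(1+s)^rZ(C+sC^*)\le\frac{e^\varepsilon Z(C)}{1+s\lambda}.$$
The hypothesis of the lemma says that $Z(C)\le e^{\varepsilon^2}Z(C')$. Using $e^u\le1+u+u^2$ for $0\le u\le1$, and $\varepsilon\le1/3$, we obtain
$$s\lambda\le e^{\varepsilon+\varepsilon^2}-1\le\varepsilon+3\varepsilon^2.$$
Thus $\lambda\le D(1+3\varepsilon)$. It follows that $\langle L,C\rangle+\varepsilon\ge(1-3\varepsilon)\langle L,C^*\rangle/D$, which implies the claim. ∎

*Proof of Lemma 3.* By compactness, there is $\xi\in(0,\gamma/2]$ such that every $C\in\mathcal X$ satisfies
$$\max_\rho\langle F,CP_\rho-C\rangle\le2\xi\quad\Longrightarrow\quad\langle\bar L,C\rangle\le w+\eta.\tag{5}$$
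Choose distinct $y_1,\dots,y_\ell\in(0,\xi/2]$. Let $F_k$ be $F$ with the first entry of its last row raised to $y_k$. For $\delta\in(0,\xi/2]$ to be fixed below, define
$$F_{k,d}=(1-\delta)F_kP_d+\delta(J-L).$$
This matrix has entries in $[0,1]$ and is entrywise within $\xi$ of $FP_d$. The witnesses of $F$ therefore remain $\gamma$-witnesses of the relabeled actions. Since $P_d$ fixes each $j>n$, the game lies in $\mathcal G(M,N,n,\gamma)$.

Every set $\mathcal A(\sigma)$ is invariant under column permutations. Hence the optimal outcomes of $F_{k,d}$ are the matrices $YP_d$ for which $Y\in\mathcal A(\sigma)$ maximizes
$$(1-\delta)\langle F_k,Y\rangle-\delta\langle L^d,Y\rangle.\tag{6}$$
The leader then receives $\langle L^d,Y\rangle$.

*Verification of (A1).* Fix $\sigma$ and $k$, and let $Y^d$ be any maximizer of (6). Comparing $Y^d$ with $Y^e$ for both types and adding gives
$$\langle L^d-L^e,\ Y^d-Y^e\rangle\le0.$$
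Multiply by $p_dp_e$ and sum over $d,e$. With $\bar Y=\sum_dp_dY^d$, this yields
$$\sum_dp_d\langle L^d,Y^d\rangle\le\langle\bar L,\bar Y\rangle.$$
Each $Y^d$ is obedient for $F_{k,d}P_d^{\mathsf T}$, which is entrywise within $\xi$ of $F$. So each $Y^d$, and hence $\bar Y$, satisfies the premise of (5). This proves (A1) with the bound $w+\eta$.

*Verification of (A2).* Let $E_k$ be the matrix of a best rule for $F_k$ when the belief $b$ is uniform on $\Delta_M$, as in the proof of Theorem 2. We claim that
$$\langle F_k,E_k\rangle>\langle F_k,E_{k'}P_\rho\rangle\qquad\text{whenever }(k',\rho)\ne(k,\mathrm{id}).\tag{7}$$
It suffices to find a nonempty open set of beliefs on which the rule on the right is strictly suboptimal for $F_k$.

If $\rho(j)\ne j$ for some $j$, a neighborhood of the witness of $j$ will do, since there $j$ is the unique best response of both $F_k$ and $F_{k'}$.

Otherwise $\rho=\mathrm{id}$ and $k'\ne k$. For the type $(F_k+F_{k'})/2$, the advantage of action 1 over the best other action is positive near the witness of action 1 and negative near that of action 2. It therefore vanishes at some interior belief. There the corresponding advantages of $F_k$ and $F_{k'}$ are $\pm(y_k-y_{k'})b_M/2$, which have opposite strict signs. A neighborhood of this belief proves (7).

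Let $\kappa>0$ be the smallest of the finitely many gaps in (7), and choose $\delta$ so that $\delta<(1-\delta)\eta\kappa$. Given $z$, let $\sigma_z$ consist of the devices
$$C_k=(1-\eta)C^{z_k}+\eta E_k,\qquad k\in[\ell],$$
which have common row sums.

The last row of each $C^d$ is zero, so (3) also holds with $F_k$ in place of $F$. Together with (7), this shows that $C_k$ beats every other outcome by at least $\eta\kappa$ under $F_k$. By the choice of $\delta$, it is the unique maximizer of (6). Consequently,
$$V^-(\sigma_z,F_{k,z_k})=\langle L^{z_k},C_k\rangle\ge(1-\eta)v_{z_k}.\qquad∎$$
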